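# Block Full Rank Linearizations Are Nearly Optimal among Rational Linearization Formulas on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear eigenvalue problems are often solved by approximating their scalar functions rationally and linearizing the result. We show that on a compact convex set $\Omega$ this procedure is nearly optimal in size. We consider the problems $A_0+A_1\Phi(\lambda)$, where $\Phi$ is a fixed $p\times n$ function of norm at most one, continuous on $\Omega$ and holomorphic in its interior, and the complex coefficients $A_0,A_1$ are arbitrary. The competitors are all nontrivial pencils that depend rationally on the coefficients and whose eigenvalues in $\Omega$ have relative residual at most $\varepsilon$. For pencils of size $N\ge n$, the best tolerance lies between $\sigma_{N+1}/(1+\sqrt2)$ and $2\sum_{j>N}\sigma_j$, where the $\sigma_j$ are the singular values of the Hankel matrix of Faber coefficients of $\Phi$. Every such pencil can be replaced by a block full rank linearization, of the same size, of a rational approximant with error at most $8n^2N\varepsilon$. For problems in split form with $s$ terms, we also determine the sharp worst-case convergence exponent, along a subsequence of sizes, for functions holomorphic off a given compact set. It is $s/(s-1)$ times the exponent of interpolation with preassigned poles.

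**AMS classification:** 65F15, 15A22, 30E10, 41A20, 47B35, 93B11

## 1. Introduction

A nonlinear eigenvalue problem (NLEP) asks for the points of a target set $\Omega\subset\mathbb C$ at which an $n\times n$ matrix function is singular. In applications the function usually has the split form

$$C_0+f_1(\lambda)C_1+\dots+f_{s-1}(\lambda)C_{s-1},\tag{1.1}$$

with constant matrices $C_i$ and scalar functions $f_i$. A standard method replaces the $f_i$ by rational functions and then builds a pencil with the same eigenvalues in $\Omega$ as the resulting rational matrix. The approximants may come from potential theory [11], from the AAA algorithm [13], or from minimax approximation [20]. Their error controls the backward error of the eigenvalues [10]. The pencils are usually of the CORK type [18].

Dopico, Marcaida, Quintana and Van Dooren gave these constructions a common theory. They defined linearizations in a set [6] and introduced block full rank linearizations [7], a family that contains most of the pencils in use. The size of the pencil largely determines the cost of the method, and it is the usual basis for comparing methods [13]. For the exact linearization of one matrix polynomial, the possible sizes are known [5]. For an NLEP and a given tolerance, however, comparisons have been made between particular rational approximants. This leaves open whether some other construction gives a much smaller pencil. Its entries could involve products, inverses or determinants of the coefficients, and it need not linearize any approximant of (1.1).

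The main contribution of this paper is to exclude that possibility under three assumptions:

- the target set is compact and convex;
- the pencil is a rational function of unrestricted complex coefficients;
- the pencil has no spurious eigenvalues in the target set.

Theorem 3.1 bounds the best accuracy of such a pencil from both sides in terms of Hankel singular values. Theorem 3.2 converts any such pencil into a block full rank linearization of the same size, at the price of a polynomial factor in the tolerance. The lower bound does not come from counting eigenvalues. If $f$ is injective, a regular problem $C_0+f(\lambda)C_1$ has at most $n$ eigenvalues in $\Omega$. Nevertheless, the required size tends to infinity as the tolerance decreases, unless $f$ is rational.

A second contribution concerns the split form. The best accuracy with $d$ blocks has upper and lower bounds that do not depend on $n$ (Theorem 4.1). We also find its sharp worst-case exponential rate (Theorem 4.3 and Corollary 4.4).

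Several tools are borrowed. Hankel singular values bound the error of rational approximation from below [1] and from above [9], and Ellacott [8] transferred this theory to other sets by the Faber transform. Our upper bound follows that route. For the lower bound we substitute functions of $\lambda$ for the coefficients and compare winding numbers. This resembles the role of controllers in Vinnicombe's $\nu$-gap theory [19], and the functions come from the $J$-spectral factorization of Ball and Helton [2]. The upper estimate in Theorem 4.3 extends the determinant argument of Parfenov [14] and Prokhorov [15], who treated one scalar function. To our knowledge, the lower bound for arbitrary rational formulas, the conversion theorem and the sharp exponent for matrix functions are new.

Section 2 contains definitions and quoted results. The two main theorems are proved in Section 3. Section 4 treats split forms, convergence rates and low-rank coefficients, and Section 5 concludes.

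## 2. Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\sigma_{\min}$ for the smallest singular value. The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $\operatorname{wind}$ denotes the winding number about $0$ of a nonvanishing function on $\mathbb T$.

Throughout, $\Omega\subset\mathbb C$ is compact and convex and has more than one point. It may be a segment. Let $\mathcal A^{p\times n}$ be the space of $p\times n$ matrix functions that are continuous on $\Omega$ and holomorphic in its interior, with norm $\|\Phi\|_\Omega=\max_\Omega\|\Phi(\lambda)\|$. We fix $\Phi\in\mathcal A^{p\times n}$ with $\|\Phi\|_\Omega\le1$ and study the family

$$F_A(\lambda)=A_0+A_1\Phi(\lambda),\qquad A=[A_0\;\;A_1]\in\mathbb C^{n\times(n+p)}.$$

The split form (1.1) corresponds to $\Phi=f\otimes I_n$ with $f=[f_1\;\cdots\;f_{s-1}]^T$. We measure the quality of an approximate eigenvalue by the inequality

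$$\sigma_{\min}(F_A(\lambda))\le\varepsilon\|A\|.\tag{2.1}$$

The norm of the least perturbation of $A$ that makes $F_A(\lambda)$ singular lies between $\sigma_{\min}(F_A(\lambda))/\sqrt2$ and $\sigma_{\min}(F_A(\lambda))$. So (2.1) is a bound on the normwise backward error.

**Definition 2.1.** A *rational formula of size $N$* is an $N\times N$ pencil $L(\lambda;A)=\lambda L_1(A)+L_0(A)$ whose entries are rational functions of the entries of $A$. Let $\varepsilon>0$. The formula is *$\varepsilon$-reliable in $\Omega$* if there is a polynomial $u(\lambda,A)$, vanishing wherever $L$ is undefined, such that the set

$$\mathcal Z=\{(\lambda,A):\ \lambda\in\Omega,\ u(\lambda,A)\ne0,\ \det L(\lambda;A)=0\}$$

is nonempty and (2.1) holds on $\mathcal Z$. We denote by $e_N(\Phi)$ the infimum of the $\varepsilon$ for which an $\varepsilon$-reliable formula of size $N$ exists.

The formula may depend on $\Phi$, $\Omega$ and $\varepsilon$ in any way. It is not required to find all the eigenvalues, or any eigenvectors. The polynomial $u$ allows it to fail for nongeneric coefficients, and it allows us to discard, for example, the eigenvalues of a state matrix.

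We need only the one-sided block full rank pencils of [6, 7]. Let $M(\lambda)$ and $K_1(\lambda)$ be pencils of sizes $n\times N$ and $(N-n)\times N$. Let $N_1(\lambda)$ be an $n\times N$ rational matrix with $K_1N_1^T=0$. If $K_1$ and $N_1$ are defined and have full row rank at every point of $\Omega$, then

$$\begin{bmatrix}M(\lambda)\\K_1(\lambda)\end{bmatrix}\quad\text{is a linearization of }M(\lambda)N_1(\lambda)^T\text{ in }\Omega\tag{2.2}$$

with empty state matrix [6, Theorem 5.3], [7, Remark 3.3]. In particular, the two matrices have the same elementary divisors in $\Omega$ and are singular at the same points of $\Omega$.

Let $\psi$ map $\mathbb D$ conformally onto $\overline{\mathbb C}\setminus\Omega$, with $\psi(0)=\infty$. It extends continuously to $\mathbb T$, and $\psi(\mathbb T)=\partial\Omega$. The Faber polynomials are defined by

$$\frac{-z\psi'(z)}{\psi(z)-\lambda}=\sum_{j\ge0}P_j(\lambda)z^j,$$

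and they satisfy $P_j(\psi(z))=z^{-j}+O(z)$ at $z=0$. For $\tau\in\mathbb D$ and $\lambda\in\Omega$ put

$$r_\tau(\lambda):=\sum_{j\ge1}\tau^{j-1}P_j(\lambda)=\frac{\psi'(\tau)}{\lambda-\psi(\tau)}-\frac1\tau,\tag{2.3}$$

where the singularity at $\tau=0$ is removable. Convexity gives the inequality [12, 3]

$$\Big\|2c_0+\sum_{j\ge1}c_jP_j\Big\|_\Omega\le2\max_{\zeta\in\mathbb T}\Big\|\sum_{j\ge0}c_j\zeta^j\Big\|\tag{2.4}$$

for absolutely summable $c_j$. The matrix case follows from the scalar case by applying it to $y^*c_jx$. In particular, $|P_j|\le2$ on $\Omega$.

For a continuous matrix function $\Psi$ on $\mathbb T$, the Hankel operator $x\mapsto\Pi_-(\Psi x)$ on the Hardy space $H^2$ is compact. Here $\Pi_-$ keeps the negative powers of $z$. The singular values $\sigma_1(\Psi)\ge\sigma_2(\Psi)\ge\cdots$ of this operator are unchanged when $\Psi$ is transposed.

**Definition 2.2.** The Faber coefficient $\Phi_j$ is the Fourier coefficient of $z^{-j}$ in $\Phi\circ\psi$. We put $H(\Phi)=[\Phi_{i+j-1}]_{i,j\ge1}$ and denote its singular values by $\sigma_j(\Phi)=\sigma_j(\Phi\circ\psi)$.

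Since a Hankel operator has norm at most that of its symbol,

$$\sigma_j(\Phi)\le\|\Phi\|_\Omega,\qquad|\sigma_j(\Phi)-\sigma_j(\Phi')|\le\|\Phi-\Phi'\|_\Omega.\tag{2.5}$$

We quote three further results.

**(G)** [9, Section 9]. Let $w(\zeta)=\sum_jw_j\zeta^j$ be a matrix polynomial, and let $s_j$ be the singular values of $[w_{i+j-1}]_{i,j\ge1}$. For every $k$ there is a rational matrix $v$ of McMillan degree at most $k$, without poles in $\overline{\mathbb D}$, such that $\max_{\mathbb T}\|w-v\|\le\sum_{j>k}s_j$.

**(F)** [4]. Let $W$ be a rational matrix that is defined, Hermitian and invertible on $\mathbb T$, and whose Toeplitz operator on $H^2$ is invertible. Then $W=W_+^*JW_+$ on $\mathbb T$. Here $W_+$ and $W_+^{-1}$ are rational without poles in $\overline{\mathbb D}$, and $J=\operatorname{diag}(I,-I)$ has the inertia of $W$. This is the Hermitian case of the canonical Wiener–Hopf factorization. It applies in particular to positive definite $W$.

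**(I)** [4]. If a square matrix $b$ is holomorphic in $\mathbb D$, continuous on $\overline{\mathbb D}$ and invertible on $\mathbb T$, then $bH^2$ has codimension $\operatorname{wind}\det b$ in $H^2$.

## 3. The optimal size of a linearization formula

**Theorem 3.1.** *Let $\Omega$ be compact and convex with more than one point, and let $\Phi\in\mathcal A^{p\times n}$ satisfy $\|\Phi\|_\Omega\le1$. For every $N\ge n$,*

$$\frac{\sigma_{N+1}(\Phi)}{1+\sqrt2}\ \le\ e_N(\Phi)\ \le\ 2\sum_{j>N}\sigma_j(\Phi).$$

*Every tolerance above the upper bound is achieved by a block full rank linearization that is affine in $A$.*

If $\sigma_{j+\ell}\le\sigma_j/2$ for all $j$ and some fixed $\ell$, the two bounds differ by a factor independent of $N$. The next theorem needs no decay assumption.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that an $\varepsilon$-reliable rational formula of size $N\ge n$ exists. Then there is a rational matrix $\widetilde\Phi$, without poles in $\Omega$, such that*

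$$\|\Phi-\widetilde\Phi\|_\Omega\le8n^2N\varepsilon.$$

*Moreover, there is an $N\times N$ block full rank pencil, affine in $A$, that is a linearization of $A_0+A_1\widetilde\Phi$ in $\Omega$ for every $A$.*

The conclusion is stronger in kind than the hypothesis. The given formula is only assumed to avoid spurious eigenvalues. The new pencil has the complete eigenvalue structure in $\Omega$ of a function that is uniformly close to $F_A$.

Both proofs are given in Subsection 3.4.

### 3.1. Block full rank linearizations from Faber series

**Proposition 3.3.** *Let $\Phi\in\mathcal A^{p\times n}$, of any norm, satisfy $\sum_j\sigma_j(\Phi)<\infty$. For $N\ge n$ and $\delta>0$ there is a rational matrix*

$$\widetilde\Phi(\lambda)=D+C(\lambda I_N-T)^{-1}B,\tag{3.1}$$

*where $T$ has no eigenvalue in $\Omega$ and $\operatorname{rank}B=n$, such that $\|\Phi-\widetilde\Phi\|_\Omega\le2\sum_{j>N}\sigma_j(\Phi)+\delta$.*

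*Proof.* Each $\Phi_j$ with $j\ge1$ occurs on the main block diagonal or the first block superdiagonal of the trace class matrix $H(\Phi)$. Hence $\sum_j\|\Phi_j\|<\infty$, and $g=\Phi-\sum_{j\ge0}\Phi_jP_j$ belongs to $\mathcal A^{p\times n}$.

The Fourier series of $g\circ\psi$ has only positive powers. Thus $g$ extends continuously to $\overline{\mathbb C}$, is holomorphic off the rectifiable curve $\partial\Omega$, and vanishes at infinity. By Morera's and Liouville's theorems, $g=0$.

Put $w(\zeta)=\sum_{j=1}^{M}r^j\Phi_j\zeta^j$ with $0<r<1$. For $M=\infty$, its Hankel matrix is obtained from $H(\Phi)$ by multiplying on both sides by diagonal contractions, which does not increase any singular value. For fixed $r$, the Hankel matrices converge in trace norm as $M\to\infty$. We may therefore choose $r$, and then $M$, so that

$$\Big\|\Phi-\Phi_0-\sum_{j\ge1}w_jP_j\Big\|_\Omega\le\frac\delta4,\qquad\sum_{j>N}s_j\le\sum_{j>N}\sigma_j(\Phi)+\frac\delta8,$$

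with $s_j$ as in (G).

Let $v=\sum_jv_j\zeta^j$ be given by (G) with $k=N$. By (2.4), the function $\Phi_0+2v_0+\sum_{j\ge1}v_jP_j$ is within $2\sum_{j>N}\sigma_j(\Phi)+\delta/2$ of $\Phi$ on $\Omega$.

For $j\ge1$ write $v_j=\widehat CS^{j-1}\widehat B$, where $S$ is $N\times N$ with spectral radius less than one. After an arbitrarily small perturbation and a similarity, $S=\operatorname{diag}(\tau_1,\dots,\tau_N)$ with $0<|\tau_l|<1$. Then (2.3) gives the form (3.1), with $T=\operatorname{diag}(\psi(\tau_l))$. A further small perturbation gives $B$ rank $n$. The two perturbations can be chosen to add at most $\delta/2$ to the error. ∎

**Lemma 3.4.** *Let $\widetilde\Phi$ be as in (3.1). Choose an invertible $N\times N$ matrix $\left[\begin{smallmatrix}B^L\\B^\perp\end{smallmatrix}\right]$ with $B^LB=I_n$ and $B^\perp B=0$. Then*

$$\mathcal L(\lambda;A)=\begin{bmatrix}(A_0+A_1D)B^L(\lambda I-T)+A_1C\\ B^\perp(\lambda I-T)\end{bmatrix}\tag{3.2}$$

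*is a block full rank linearization of $A_0+A_1\widetilde\Phi$ in $\Omega$. It is $\varepsilon$-reliable for $\Phi$ whenever $\varepsilon>0$ and $\varepsilon\ge\|\Phi-\widetilde\Phi\|_\Omega$.*

*Proof.* Apply (2.2) with $K_1=B^\perp(\lambda I-T)$ and $N_1^T=(\lambda I-T)^{-1}B$. The first block row of (3.2) times $N_1^T$ is $A_0+A_1\widetilde\Phi$.

If $\mathcal L(\lambda;A)$ is singular and $\lambda\in\Omega$, then $A_0+A_1\widetilde\Phi(\lambda)$ is singular, which gives (2.1). For any $\lambda\in\Omega$, singularity occurs when $A_0=-A_1\widetilde\Phi(\lambda)$. So Definition 2.1 holds with $u=1$. ∎

### 3.2. The determinant of a reliable formula

Only the determinant of a formula enters the lower bound.

**Definition 3.5.** Let $0<\varepsilon<1$. A polynomial $h(\lambda;A)$ is *$(\varepsilon,N,m)$-admissible for $\Phi$* if it has degree at most $N$ in $\lambda$, is homogeneous of degree $m\ge1$ in $A$, and (2.1) holds at every zero of $h$ with $\lambda\in\Omega$.

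**Lemma 3.6.** *If an $\varepsilon$-reliable formula of size $N$ exists and $\varepsilon<1$, then an $(\varepsilon,N,m)$-admissible polynomial exists for some $m$.*

*Proof.* Write $\det L=q(\lambda;A)/q_0(A)$, where $q_0$ is the product of the denominators of the entries. The polynomial $q$ has degree at most $N$ in $\lambda$.

Take $(\lambda_0,A^0)\in\mathcal Z$. Inequality (2.1) fails for all $A$ near $[I\;\;0]$, and $u(\lambda_0,\cdot)\not\equiv0$. Hence $q(\lambda_0;\cdot)\not\equiv0$. Let $h$ be an irreducible factor of $q$ that vanishes at $(\lambda_0,A^0)$. Then $h$ involves $A$ and does not divide $u$. By irreducibility, $h(\lambda;\cdot)\not\equiv0$ for every $\lambda$.

The algebraic set $\{h=u=0\}$ has codimension at least two. Hence, for all but finitely many $\lambda$, the zeros of $h(\lambda;\cdot)$ at which $u(\lambda,\cdot)\ne0$ are dense among all its zeros. For such $\lambda\in\Omega$, continuity gives (2.1) at every zero.

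Now let $\lambda_1\in\Omega$ be exceptional and let $h(\lambda_1;A)=0$. Choose a complex line through $A$ on which $h(\lambda_1;\cdot)$ is not identically zero. By Hurwitz's theorem on this line, $(\lambda_1,A)$ is a limit of zeros of $h$ with nonexceptional $\lambda\in\Omega$. So (2.1) holds there too.

It remains to prove homogeneity. Let $h_i$ be the homogeneous components of $h$ in $A$, and fix $\lambda\in\Omega$. The set of $A$ for which (2.1) fails is open, nonempty, and invariant under multiplication by nonzero scalars. For $A$ in this set, $t\mapsto h(\lambda;tA)$ has no nonzero root, so it is a monomial. Thus $h_ih_j$ vanishes on this set whenever $i\ne j$. Since $\Omega$ is infinite, $h_ih_j$ is the zero polynomial. Hence $h$ has a single component, and its degree is positive because $h$ involves $A$. ∎

An admissible $h$ does not vanish at $(\lambda,[U\;\;0])$ when $\lambda\in\Omega$ and $U$ is unitary. The set $\Omega$ is contractible, and loops in the unitary group are classified by the winding number of the determinant. So there is an integer $\mu$ such that

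$$\operatorname{wind}h\big(\lambda(z);[U(z)\;\;0]\big)=\mu\,\operatorname{wind}\det U(z)\tag{3.3}$$

for all loops $\lambda(z)$ in $\Omega$ and all unitary loops $U(z)$. Taking $\lambda$ constant and $U(z)=zI_n$ gives

$$m=n\mu,\qquad\text{and hence}\quad\mu\ge1.\tag{3.4}$$

### 3.3. The lower bound

We will evaluate $h$ at coefficients that depend holomorphically on a point outside $\Omega$. The next lemma constructs them.

**Lemma 3.7.** *Let $\Psi$ be a $p\times n$ trigonometric polynomial, and let $0<\sigma<\sigma_k(\Psi)$. There are rational matrices $A_0(z)$ and $A_1(z)$, of sizes $n\times n$ and $n\times p$ and without poles in $\overline{\mathbb D}$, such that on $\mathbb T$*

$$U:=A_0+A_1\Psi\ \text{ is unitary},\qquad\|A_1\|<1/\sigma,\qquad\operatorname{wind}\det U\le-k.$$

*Proof.* By increasing $\sigma$ slightly, we may assume that it is not a Hankel singular value of $\Psi$. Let $Y=\Psi^T$, and let $\mathcal T$ and $\mathcal H$ be the Toeplitz and Hankel operators of $Y$. Put

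$$G=\begin{bmatrix}I_n&Y\\0&\sigma I_p\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_p\end{bmatrix},\qquad W=G^*JG.$$

For $x=(x_0,x_1)\in H^2$ we have

$$\langle Wx,x\rangle=\|x_0+\mathcal Tx_1\|^2+\|\mathcal Hx_1\|^2-\sigma^2\|x_1\|^2.$$

The Toeplitz operator of $W$ is therefore congruent to $I\oplus(\mathcal H^*\mathcal H-\sigma^2I)$, which is invertible. By (F), $W=W_+^*JW_+$. Write

$$W_+^{-1}=\begin{bmatrix}a_0&b_0\\a_1&b_1\end{bmatrix},\qquad\Theta:=GW_+^{-1}=\begin{bmatrix}a_0+Ya_1&b_0+Yb_1\\\sigma a_1&\sigma b_1\end{bmatrix}.$$

Then $\Theta^*J\Theta=J$ on $\mathbb T$. The diagonal blocks of this identity are

$$\Theta_{11}^*\Theta_{11}=I+\sigma^2a_1^*a_1,\qquad\sigma^2b_1^*b_1=I+\Theta_{12}^*\Theta_{12}.\tag{3.5}$$

So $\Theta_{11}$ and $b_1$ are invertible on $\mathbb T$, and $\|a_1\Theta_{11}^{-1}\|<1/\sigma$ there.

For $x\in H^2$, the second identity in (3.5) gives

$$\|\mathcal Hb_1x\|=\|\Pi_-(\Theta_{12}x)\|\le\sigma\|b_1x\|.$$

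Since $\sigma_k(\Psi)>\sigma$, the min–max principle shows that $b_1H^2$ has codimension at least $k$. By (I), $\operatorname{wind}\det b_1\ge k$.

Next, $\Theta^{-1}=J\Theta^*J$, and Jacobi's identity for complementary minors gives

$$\overline{\det\Theta_{11}}=\frac{\det(\sigma b_1)}{\det\Theta}.$$

The function $\det\Theta=\sigma^p/\det W_+$ has winding number zero. Hence $\operatorname{wind}\det\Theta_{11}\le-k$.

Finally, use (F) to write $\Theta_{11}^*\Theta_{11}=V^*V$, where $V$ and $V^{-1}$ have no poles in $\overline{\mathbb D}$. Set $A_i=(a_iV^{-1})^T$. Then $U^T=\Theta_{11}V^{-1}$ is unitary, $\operatorname{wind}\det U=\operatorname{wind}\det\Theta_{11}$, and $\|A_1\|=\|a_1\Theta_{11}^{-1}\|$. ∎

**Proposition 3.8.** *Let $h$ be $(\varepsilon,N,m)$-admissible for $\Phi$, and let $\mu=m/n$. Then $\sigma_k(\Phi)\le(1+\sqrt2)\varepsilon$ for every $k>N/\mu$.*

*Proof.* Suppose that $\sigma_k(\Phi)>(1+\sqrt2)\varepsilon$. We show that $N\ge\mu k$. Choose $\delta>0$ and $\sigma$ with

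$$(1+\sqrt2)(\varepsilon+\delta)<\sigma<\sigma_k(\Phi)-\delta.$$

By (2.5), $\sigma<1$. Let $\Psi$ be a Fejér mean of $\Phi\circ\psi$ that is within $\delta$ of it on $\mathbb T$. Then $\|\Psi(z)\|\le1$ and $\sigma_k(\Psi)>\sigma$. By admissibility, for $z\in\mathbb T$,

$$h(\psi(z);A)=0\quad\Longrightarrow\quad\sigma_{\min}(A_0+A_1\Psi(z))\le(\varepsilon+\delta)\|A\|.\tag{3.6}$$

Take $A_0(z)$, $A_1(z)$ and $U(z)$ from Lemma 3.7. For $0\le t\le1$ put

$$A^t(z)=\big[\,U(z)-tA_1(z)\Psi(z)\quad tA_1(z)\,\big].$$

For every $t$, the matrix $A^t_0+A^t_1\Psi=U$ has smallest singular value $1$. On the other hand,

$$(\varepsilon+\delta)\|A^t(z)\|\le(\varepsilon+\delta)\Big(1+\frac{\sqrt2}\sigma\Big)\le(\varepsilon+\delta)\frac{1+\sqrt2}{\sigma}<1.$$

By (3.6), $h(\psi(z);A^t(z))$ never vanishes on $\mathbb T$. Its winding number is therefore independent of $t$.

At $t=0$, (3.3) shows that this number is $\mu\operatorname{wind}\det U\le-\mu k$.

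At $t=1$, the matrix $A^1=[A_0(z)\;\;A_1(z)]$ is holomorphic on $\overline{\mathbb D}$. Thus $h(\psi(z);A^1(z))$ is meromorphic in $\mathbb D$ and continuous up to $\mathbb T$. Its only possible pole is at $z=0$, with order at most $N$. By the argument principle, its winding number is at least $-N$. Hence $N\ge\mu k$. ∎

### 3.4. Recovering a rational approximant from a formula

Proposition 3.8 bounds individual singular values. To control their sum, we extract an approximant of finite degree from the logarithmic gradient of $h$.

**Proposition 3.9.** *Let $h$ be $(\varepsilon,N,m)$-admissible for $\Phi$, with $\varepsilon\le1/8$. There is a rational matrix $\Phi'$, without poles in $\Omega$, such that $\|\Phi-\Phi'\|_\Omega\le4n\varepsilon$ and $\operatorname{rank}H(\Phi')\le nN$.*

*Proof.* The polynomial $g(\lambda)=h(\lambda;[I\;\;0])$ has no zero in $\Omega$. Define $\Gamma_0(\lambda)\in\mathbb C^{n\times n}$ and $\Gamma_1(\lambda)\in\mathbb C^{p\times n}$ by

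$$\frac1{g(\lambda)}\,\frac d{dt}\Big|_{t=0}h\big(\lambda;[I+tX_0\;\;tX_1]\big)=\operatorname{tr}(\Gamma_0X_0)+\operatorname{tr}(\Gamma_1X_1).$$

The entries of $g\Gamma_1$ are polynomials of degree at most $N$. Fix $\lambda\in\Omega$ and put $\theta=\varepsilon/(1-\varepsilon)$.

Let $X\in\mathbb C^{n\times p}$ have norm one, and consider $A(t)=[I-tX\Phi(\lambda)\;\;tX]$. Then $F_{A(t)}(\lambda)=I$ and $\|A(t)\|\le1+\sqrt2|t|$. By (2.1), each of the at most $m$ roots of $t\mapsto h(\lambda;A(t))$ has modulus at least $1/(\sqrt2\theta)$. The logarithmic derivative at $t=0$ therefore satisfies

$$\big|\operatorname{tr}\big((\Gamma_1-\Phi\Gamma_0)X\big)\big|\le\sqrt2\,m\theta.$$

Since $X$ is arbitrary, $\|\Gamma_1-\Phi\Gamma_0\|\le\sqrt2\,m\theta$.

Next let $x\in\mathbb C^n$ be a unit vector, and consider the polynomial

$$t\mapsto h\big(\lambda;[I+(t-1)xx^*\;\;0]\big).$$

By (2.1), each of its at most $m$ roots $t_i$ satisfies $|t_i|\le\varepsilon$ or $|t_i|\ge1/\varepsilon$. By (3.3), exactly $\mu$ roots are of the first kind. Its logarithmic derivative at $t=1$ is $x^*\Gamma_0x=\sum_i(1-t_i)^{-1}$. Each term is within $\theta$ of $1$ for a root of the first kind, and within $\theta$ of $0$ otherwise. Hence $|x^*\Gamma_0x-\mu|\le m\theta$. The norm of a matrix is at most twice its numerical radius, so $\|\Gamma_0-\mu I\|\le2m\theta$.

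Set $\Phi'=\Gamma_1/\mu$. The two estimates and (3.4) give

$$\|\Phi-\Phi'\|_\Omega\le(2+\sqrt2)\,n\theta\le4n\varepsilon.$$

Finally, put $b(z)=z^Ng(\psi(z))$. Both $b$ and $b\cdot(\Phi'\circ\psi)$ are holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. Also $\operatorname{wind}b=N$, because $g$ has no zero in the convex set $\Omega$. The Hankel operator of $\Phi'\circ\psi$ thus vanishes on $bH^2(\mathbb C^n)$, which has codimension $nN$ by (I). ∎

*Proof of Theorem 3.1.* The upper bound and the last assertion follow from Proposition 3.3 and Lemma 3.4. There is nothing to prove if the sum is infinite.

For the lower bound, take an $\varepsilon$-reliable formula of size $N$. If $\varepsilon\ge1$, use (2.5). Otherwise, Lemma 3.6, (3.4) and Proposition 3.8 give $\sigma_{N+1}(\Phi)\le(1+\sqrt2)\varepsilon$. ∎

*Proof of Theorem 3.2.* If $\varepsilon>1/8$, then $\widetilde\Phi=0$ suffices, written in the form (3.1) with $C=0$ and $D=0$.

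Otherwise take $h$ from Lemma 3.6 and $\Phi'$ from Proposition 3.9. By Proposition 3.8 and (2.5), $\sigma_j(\Phi')\le(4n+\frac52)\varepsilon$ for $j>N$. These singular values vanish for $j>nN$. Proposition 3.3, applied to $\Phi'$, gives $\widetilde\Phi$ of the form (3.1) with

$$\|\Phi-\widetilde\Phi\|_\Omega\le4n\varepsilon+2(n-1)N\big(4n+\tfrac52\big)\varepsilon+\delta=\big(8n^2N+4n-(3n+5)N\big)\varepsilon+\delta.$$

Since $N\ge n$, this is at most $8n^2N\varepsilon$ for small $\delta$. Lemma 3.4 supplies the pencil. ∎

**Remark 3.10.** The exclusion of spurious eigenvalues is essential. For a square root nonlinearity, Ringh and Jarlebring [16, Section 2.3] give an exact pencil of size $2n$. It also carries the eigenvalues of the other branch of the square root.

**Remark 3.11.** Some assumption on $\Omega$ is essential too. Let $\Omega=\{\lambda_1,\dots,\lambda_M\}$ with $M\ge2$, and let $\ell_i$ be the Lagrange polynomials of these points. The companion pencil of the scalar polynomial $\sum_i\ell_i(\lambda)\det F_A(\lambda_i)$ is reliable for every tolerance. Its size is $M-1$, whatever the value of $n$.

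## 4. Block full rank linearizations for NLEPs in split form

Let $s\ge2$, let $f\in\mathcal A^{(s-1)\times1}$ satisfy $\|f\|_\Omega\le1$, and put $\Phi=f\otimes I_n$ and $A=[C_0\;\cdots\;C_{s-1}]$. The pencils used in practice for (1.1) have the Kronecker structure of [18],

$$\begin{bmatrix}\sum_{i=0}^{s-1}m_i(\lambda)\otimes C_i\\K(\lambda)\otimes I_n\end{bmatrix},\tag{4.1}$$

where the $m_i$ are $1\times d$ pencils and $K$ is a $(d-1)\times d$ pencil. The next theorem shows that little is lost by imposing this structure.

**Theorem 4.1.** *In this setting, let $N\ge n$ and $d=\lfloor N/n\rfloor$.*

*(a) We have*

$$\frac{\sigma_{d+1}(f)}{1+\sqrt2}\le e_N(f\otimes I_n)\le2\sum_{j>d}\sigma_j(f).$$

*(b) If an $\varepsilon$-reliable formula of size $N$ exists, then there is a rational vector $\tilde f$, without poles in $\Omega$, such that $\|f-\tilde f\|_\Omega\le13N\varepsilon$. Moreover, $C_0+\sum_i\tilde f_iC_i$ has a block full rank linearization in $\Omega$ of the form (4.1) and of size $nd\le N$. The pencils $m_i$ and $K$ do not depend on the coefficients.*

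*Proof.* For $n=1$ and size $d$, the pencil (3.2) has the form (4.1). Keep its $m_i$ and $K$, and replace the dual basis $N_1$ by $N_1\otimes I_n$. By (2.2), (4.1) is then a linearization of $C_0+\sum_i\tilde f_iC_i$ in $\Omega$ for every $n$. Proposition 3.3, applied to $f$, and padding with an identity block give the upper bound in (a).

Now take an $\varepsilon$-reliable formula of size $N$. We may assume $\varepsilon<1$, since otherwise both remaining claims are trivial. Let $h$ be given by Lemma 3.6. Its degree in $A$ satisfies $m\ge n$ by (3.4).

For $a\in\mathbb C^{1\times s}$ put $h_0(\lambda;a)=h(\lambda;a\otimes I_n)$. This polynomial is $(\varepsilon,N,m)$-admissible for $f$. For this scalar problem, the integer $\mu$ of (3.4) equals $m$. Proposition 3.8 therefore gives $\sigma_j(f)\le(1+\sqrt2)\varepsilon$ for $j>d$, which completes (a).

For (b), take $\tilde f=0$ if $\varepsilon>1/8$. Otherwise Proposition 3.9, applied to $h_0$, gives $f'$ within $4\varepsilon$ of $f$ and with $\operatorname{rank}H(f')\le N$. For $j>d$ we have $\sigma_j(f')\le\frac{13}2\varepsilon$. Proposition 3.3, applied to $f'$ with size $d$, gives $\tilde f$ with

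$$\|f-\tilde f\|_\Omega\le4\varepsilon+13(N-d)\varepsilon+\delta\le13N\varepsilon$$

for small $\delta$. ∎

**Remark 4.2.** The case $n=p=1$ of Proposition 3.8 is a statement about algebraic functions. Let $Q(\lambda,w)$ have degree at most $N$ in $\lambda$ and degree $m\ge1$ in $w$. Suppose that, for each $\lambda\in\Omega$, it has $m$ roots in $w$, all within $\varepsilon<1$ of $f(\lambda)$. Then $a_1^mQ(\lambda,-a_0/a_1)$ is admissible, so $\sigma_{\lfloor N/m\rfloor+1}(f)\le(1+\sqrt2)\varepsilon$. Thus $m$-valued approximants with $N$ poles obey the Hankel lower bound for rational functions of degree $N/m$, up to a constant factor.

### 4.1. The optimal rate of convergence

Put $\rho(\tau,\tau')=|\tau-\tau'|/|1-\bar\tau\tau'|$. The Green energy of a compact set $E\subset\mathbb D$ is

$$I(E)=\inf_\nu\iint\log\frac1{\rho(\tau,\tau')}\,d\nu(\tau)\,d\nu(\tau'),$$

where the infimum is over probability measures on $E$. Let $\Delta_M(E)$ be the maximum of $\prod_{i<j}\rho(\tau_i,\tau_j)$ over $M$ points of $E$. We use the classical facts [17]

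$$\Delta_M(E)\ge e^{-I(E)M^2/2},\qquad\lim_{M\to\infty}\frac2{M^2}\log\Delta_M(E)=-I(E),\tag{4.2}$$

and the fact that the energies of shrinking closed neighbourhoods of $E$ tend to $I(E)$.

Let $\Sigma\subset\overline{\mathbb C}\setminus\Omega$ be compact, and put $E=\psi^{-1}(\Sigma)$ and $I=I(E)$. We assume $I<\infty$. The number $I$ is the reciprocal of the capacity of the condenser $(\Omega,\Sigma)$.

**Theorem 4.3.** *Let $\alpha=(1/n+1/p)\,I$. Every $p\times n$ function $\Phi$ that is holomorphic on $\overline{\mathbb C}\setminus\Sigma$ and has $\|\Phi\|_\Omega\le1$ satisfies*

$$\liminf_{N\to\infty}e_N(\Phi)^{1/N}\le\liminf_{N\to\infty}\Big(\sum_{j>N}\sigma_j(\Phi)\Big)^{1/N}\le e^{-\alpha}.$$

*For some such $\Phi$, both $\sigma_N(\Phi)^{1/N}$ and $e_N(\Phi)^{1/N}$ converge to $e^{-\alpha}$.*

*Proof.* Let $\kappa_\tau=(1,\tau,\tau^2,\dots)^T$, and let $\mathbf e_a$ denote coordinate vectors. If $\Phi_j=\int\tau^{j-1}\,d\nu(\tau)$ for $j\ge1$, where $\nu$ is a $p\times n$ matrix measure with compact support in $\mathbb D$, then

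$$H(\Phi)=\sum_{a=1}^p\sum_{b=1}^n\int(\kappa_\tau\otimes\mathbf e_a)(\kappa_\tau\otimes\mathbf e_b)^T\,d\nu_{ab}(\tau).\tag{4.3}$$

Cauchy's formula for the Gram determinant of the vectors $\kappa_\tau$ gives

$$\Big\|\bigwedge_{l=1}^N\kappa_{\tau_l}\otimes\mathbf e_{a_l}\Big\|=\prod_l(1-|\tau_l|^2)^{-1/2}\prod_{l<l',\ a_l=a_{l'}}\rho(\tau_l,\tau_{l'}).\tag{4.4}$$

*The upper estimate.* Fix $0<\eta<I$ and a closed neighbourhood $E'\subset\mathbb D$ of $E$ with $I(E')>I-\eta$. By (4.2), $\Delta_M(E')\le c_1e^{-(I-\eta)M^2/2}$ for all $M$. Deforming $\mathbb T$ to a cycle in $E'\setminus E$ that surrounds $E$ gives (4.3), with a finite measure $\nu$ supported in $E'$.

Expand the $N$th exterior power of (4.3) by the Cauchy–Binet formula. Each term involves points $\tau_l$, row labels $a_l$ and column labels $b_l$. The row labels divide the points into $p$ classes, whose squared sizes sum to at least $N^2/p$. The column labels give $n$ classes and the bound $N^2/n$. By (4.4),

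$$\sigma_1\cdots\sigma_N=\|{\textstyle\bigwedge^N}H(\Phi)\|\le c_2^N\exp\Big(-(I-\eta)\Big(\frac1n+\frac1p\Big)\frac{N^2}2\Big),$$

where $\sigma_j=\sigma_j(\Phi)$ and $c_2$ does not depend on $N$. Since $\eta$ is arbitrary,

$$\limsup_{N\to\infty}\frac2{N^2}\log(\sigma_1\cdots\sigma_N)\le-\alpha.\tag{4.5}$$

It follows that $\liminf\sigma_N^{1/N}\le e^{-\alpha}$. Because $\sigma_N^N\le\sigma_1\cdots\sigma_N$, it also follows that $\limsup\sigma_N^{1/N}\le e^{-\alpha/2}$. Hence

$$\sum_{j\ge N}\sigma_j\le4N\sigma_N+e^{-(2\alpha-o(1))N}.$$

Together with Theorem 3.1, this proves the first assertion.

*Sharpness.* For each $M$ choose points $\tau_{M,1},\dots,\tau_{M,M}\in E$ attaining $\Delta_M(E)$. Let the $\Xi_{M,l}$ be $p\times n$ matrices whose entries are all independent and uniformly distributed in $\mathbb D$. With $r_\tau$ as in (2.3), put

$$\Phi(\lambda)=c\sum_{M\ge1}M^{-3}\sum_{l=1}^M\Xi_{M,l}\,r_{\tau_{M,l}}(\lambda).$$

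This function is holomorphic off $\Sigma$. We fix a deterministic $c>0$ so small that $\|\Phi\|_\Omega\le1$ for every outcome. Formula (4.3) holds, with masses $cM^{-3}\Xi_{M,l}$ at the points $\tau_{M,l}$.

Fix $N$ and write $\tau_l=\tau_{N,l}$. If labels $(a_l,b_l)$ are assigned independently and uniformly, two given points have the same row label with probability $1/p$ and the same column label with probability $1/n$. Average the logarithm of the products in (4.4) over the labels and use (4.2). This gives a fixed labelling for which $x_l=\kappa_{\tau_l}\otimes\mathbf e_{a_l}$ and $y_l=\kappa_{\tau_l}\otimes\mathbf e_{b_l}$ satisfy

$$\|x_1\wedge\dots\wedge x_N\|\;\|y_1\wedge\dots\wedge y_N\|\ge e^{-\alpha N^2/2}.$$

Let $\mathcal X$ and $\mathcal Y$ be isometries from $\mathbb C^N$ onto the spans of the $x_l$ and of the $y_l$. Put $Q=\det(\mathcal X^*H(\Phi)\overline{\mathcal Y})$, so that $|Q|\le\sigma_1\cdots\sigma_N$.

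Condition on all the random entries except $\xi_l=(\Xi_{N,l})_{a_lb_l}$ for $l=1,\dots,N$. Then $Q$ is affine in each $\xi_l$. The coefficient of $\xi_1\cdots\xi_N$ in $Q$ has modulus at least

$$\beta_N=(cN^{-3})^Ne^{-\alpha N^2/2}.$$

For $\xi$ uniform in $\mathbb D$ we have $\mathbb E|a\xi+b|^{-1}\le2/|a|$. Applying this $N$ times gives $\mathbb E|Q|^{-1}\le2^N/\beta_N$. Hence $|Q|\le4^{-N}\beta_N$ has probability at most $2^{-N}$. By the Borel–Cantelli lemma and (4.5), almost surely

$$S_N:=-\log(\sigma_1\cdots\sigma_N)\sim\alpha N^2/2.$$

The increments $-\log\sigma_N$ of $S_N$ are nondecreasing. Compare the $N$th increment with their averages over $[(1-\eta)N,N]$ and $[N,(1+\eta)N]$, and let $\eta\to0$. This gives $-\log\sigma_N\sim\alpha N$. Theorem 3.1 then yields $e_N(\Phi)^{1/N}\to e^{-\alpha}$. ∎

**Corollary 4.4.** *Let $f=[f_1\;\cdots\;f_{s-1}]^T$ be holomorphic on $\overline{\mathbb C}\setminus\Sigma$, with $\|f\|_\Omega\le1$. Then, for every $n$,*

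$$\liminf_{d\to\infty}e_{nd}(f\otimes I_n)^{1/d}\le\exp\Big(-\frac s{s-1}\,I\Big),$$

*and pencils of the form (4.1) achieve this bound. There is such an $f$ for which, for every $n$, the limit exists and equals the right-hand side.*

*Proof.* Apply Theorem 4.3 to the $(s-1)\times1$ function $f$, and use Theorem 4.1(a) and its proof. ∎

Interpolation with poles determined by the condenser alone, as in [11], guarantees the rate $e^{-I}$ per block. In the worst case, therefore, no reliable rational formula improves this exponent by more than the factor $s/(s-1)$. This applies in particular to pencils built from set-valued AAA approximants of $f$. For $s=2$ the factor is the factor $2$ of [14, 15].

**Remark 4.5.** For one fixed $A$, Theorem 4.3 applies to the $n\times n$ function $F_A$ itself, after scaling. By Proposition 3.3, $F_A$ has linearized approximants of size $N$ with error at most $\exp(-(2I/n-o(1))N)$ for infinitely many $N$. When $s\ge3$, this is better than the rate of the extremal $f$ in Corollary 4.4. For that $f$, each individual problem thus has small accurate linearizations, but no rational formula reaches their rate for all coefficients.

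### 4.2. Low-rank structure

The trimmed pencils of [13] and [7, Section 4.1] exploit terms $(\widetilde C_i-\lambda\widetilde D_i)\widetilde Z_i^*g_i(\lambda)$, where $\widetilde Z_i$ has few columns. Keep the $\widetilde Z_i$ fixed and let $\widetilde C_i$ and $\widetilde D_i$ vary freely. Such a term contributes the block rows $g_i\widetilde Z_i^*$ and $-\lambda g_i\widetilde Z_i^*$ to $\Phi$. After scaling, Theorems 3.1 and 3.2 apply without change. The singular values of $H(\Phi)$ therefore also measure how much trimming is possible, and the pencil (3.2) realizes it within the bounds of those theorems.

## 5. Conclusions

On a compact convex set, the best accuracy of a reliable rational formula of size $N\ge n$ is bounded on both sides by the singular values of one Hankel matrix. Rational approximation followed by a block full rank linearization matches every such formula in size, with a loss of at most $8n^2N$ in the tolerance. For split forms the loss is at most $13N$, and the pencil can be taken with the Kronecker structure of CORK.

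The lower bound does not cover algorithms that branch on inequalities in the coefficients. Nor does it cover formulas that are required to work only for Hermitian or definite coefficients. We do not know whether the polynomial factors above can be replaced by constants, or whether the results extend to disconnected target sets with nonempty interior.
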